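\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\scp}{\operatorname{sc}}
\newcommand{\Frugal}{\textup{\#\textsc{Frugal}}}
\newcommand{\BIS}{\textup{\#BIS}}
\newcommand{\Fix}{\textup{\textsc{Fix}}}
\newcommand{\Run}{\textup{\textsc{Run}}}
\newcommand{\Force}{\textup{\textsc{Force}}}

\title{Sampling Frugal Repairs: A Dichotomy for\\ Self-Join-Free Queries over Tables with Duplicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
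\maketitle

\begin{abstract}
A repair of a database that violates its primary keys is \emph{frugal} for a Boolean conjunctive query if its set of query matches is minimal under inclusion. When the query is not certain, these are exactly the repairs that falsify it. Koutris and Suciu showed that, for queries with a strongly connected query graph, the sets of matches of the frugal repairs have a small representation. We ask whether one can also draw a frugal repair at random, and estimate how many there are. For each strongly connected query we give an exactly uniform sampler that runs in expected polynomial time. We then classify all self-join-free Boolean conjunctive queries, in data complexity and over tables that may contain duplicate rows. Either there are an FPRAS and an almost uniform sampler, or approximate counting is at least as hard as it is for independent sets in bipartite graphs. The algorithms rest on a general theorem: for extremal instances of the Lov\'asz local lemma with uniform variables and constraints of bounded arity, a solution can be sampled exactly in expected polynomial time whenever one exists. No condition on degrees or slack is needed, although partial rejection sampling can take exponential time on such instances.
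\end{abstract}

\section{Introduction}\label{sec:intro}

A table that violates its primary key can be repaired by keeping one row for each key value. Consistent query answering~\cite{ABC} regards all such \emph{repairs} as possible, and calls a Boolean query \emph{certain} if it holds in all of them. Koutris and Suciu~\cite{KS} proved that deciding certainty is in PTIME or coNP-complete for each self-join-free conjunctive query whose keys are single attributes or whole rows. Koutris and Wijsen~\cite{KW} removed the restriction on keys.

The algorithm of~\cite{KS} works with \emph{frugal} repairs. Call a valuation that satisfies the body of $Q$ in a repair an \emph{answer} of that repair. A repair is frugal if its set of answers is minimal under inclusion. Suppose that $Q$ is \emph{strongly connected}: it has no self-joins, its atoms have the form $R(\ul x,y)$, and the edges $x\to y$ form a strongly connected graph. Koutris and Suciu then compute disjoint \emph{or-sets} such that the answer sets of the frugal repairs are obtained by picking one answer from each or-set.

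This representation tells us which answers a frugal repair can have, but not how many repairs have them. When $Q$ is not certain it is empty, whereas the frugal repairs are then all the counterexamples to $Q$. In this paper we study the problem $\Frugal(Q)$ of counting the frugal repairs of a given instance, and the problem of drawing one uniformly. If $Q$ describes a forbidden situation that can be avoided, such a sample is a random repair that respects both the keys and the prohibition.

Existing counting results do not settle these problems. Exact counting is \#P-hard already for $R(\ul x,y),S(\ul y,x)$, by the dichotomy of Maslowski and Wijsen~\cite{MW}. The number of repairs that \emph{satisfy} $Q$ has a fully polynomial randomized approximation scheme (FPRAS)~\cite{DS,CCP}, but the falsifying repairs may be an exponentially small fraction of all repairs. Nor does the complexity of certainty predict the outcome. Certainty is in PTIME for each of
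\begin{align*}
C_3&=R(\ul x,y),S(\ul y,z),T(\ul z,x),\\
P_3&=R(\ul x,y),S(\ul y,z),T(\ul z,w),\\
B&=R(\ul x,1),T(\ul{x,y}),S(\ul y,1),
\end{align*}
and these three queries fall into three different cases of our classification.

Our first result covers $C_3$. Throughout, the query is fixed and the instance is the input.

\begin{theorem}\label{th:scc}
For every strongly connected query $Q$, an exactly uniform frugal repair can be drawn in expected polynomial time, and $\Frugal(Q)$ has an FPRAS.
\end{theorem}

The second result allows arbitrary arities, keys and constants. It is stated in terms of two kinds of pairs of atoms, which are defined in Section~\ref{sec:dichotomy} and can be detected in polynomial time. Roughly, $(R,S)$ is a \emph{fork} if both keys determine some variable, but the key of $R$ does so only with the help of an inconsistent atom whose key $S$ does not determine. It is a \emph{bridge} if the two keys remain connected after we delete the variables that both determine.

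\begin{theorem}\label{th:main}
Let $Q$ be a self-join-free Boolean conjunctive query, and allow duplicate rows in inconsistent tables. If $Q$ has no fork and no bridge, then its frugal repairs admit an FPRAS and an almost uniform sampler. If $Q$ has a fork, approximating $\Frugal(Q)$ is NP-hard. If $Q$ has a bridge, it is \BIS-hard.
\end{theorem}

Here \BIS{} is the problem of counting independent sets in bipartite graphs, which is widely conjectured to have no FPRAS. The query $P_3$ has a fork and $B$ has a bridge. Duplicate rows are needed only for the hardness of forks.

The main work lies in the strongly connected case. There, two different answers that use the same key value of some relation never belong to the same repair. In the language of the Lov\'asz local lemma, the answers are the bad events of an \emph{extremal} instance. Such instances have an exact sampler, partial rejection sampling~\cite{GJL}, which redraws the variables of a bad event until none is left. It takes exponential time on some instances of $C_3$ (Example~\ref{ex:strip}). We prove that this obstacle can always be removed when the variables are uniform and each bad event involves a bounded number of them (Theorem~\ref{th:extremal}). For instance, for fixed $k$ and any digraph, we can sample and approximately count the ways to choose one outgoing arc at each vertex without creating a cycle of length at most $k$.

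The proof has two parts. We show that the bad events that are redrawn very often contain no long induced cycle of the dependency graph, so that probabilities involving only these events can be computed exactly. We then use this to simulate exponentially many of their redrawings in polynomial time.

Sections~\ref{sec:prelim} and~\ref{sec:dichotomy} give the definitions and the precise classification. Section~\ref{sec:scc} treats extremal instances and strongly connected queries. Section~\ref{sec:algorithm} extends the algorithm to all queries without forks and bridges, and Section~\ref{sec:hard} contains the hardness proofs.

\section{Preliminaries}\label{sec:prelim}

Queries are Boolean, conjunctive and self-join-free, and we identify an atom with its relation name. We write $|Q|$ for the number of atoms and $\key(R)$ for the set of variables in the key positions of $R$, which are underlined. As in~\cite{KS}, each relation is declared \emph{consistent} (written $R^c$) or \emph{inconsistent}.

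An instance $I$ is a list of $n$ rows. The rows of one relation with one key value form a \emph{key-group}. A key-group of a consistent relation has a single row. A key-group of an inconsistent relation may have several rows, and these may repeat the same tuple. A \emph{repair} chooses one row from each key-group. In a uniformly random repair these choices are independent.

\subsection{Frugal Repairs}

We write $Q^f(I)$ for the set of \emph{answers} in $I$, that is, the valuations of all variables that map each atom to a tuple of $I$. A repair $r$ is \emph{frugal} if no repair $r'$ has $Q^f(r')\subsetneq Q^f(r)$~\cite{KS}. An \emph{FPRAS} estimates a count within relative error $\varepsilon$, with probability at least $3/4$. An \emph{almost uniform sampler} produces a distribution within total variation distance $\varepsilon$ of uniform. Both must run in time polynomial in the input size and $1/\varepsilon$.

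An inconsistent atom is \emph{passive} if each of its non-key positions holds a variable that occurs only once in $Q$. Replace such an atom, and its table, by the projection on the key, and declare the result consistent. In any repair the old answers correspond one-to-one to the new answers, and the latter do not depend on the choices made in the passive table. Frugality is also unchanged: a repair $r'$ with strictly fewer new answers than $r$, in the sense of inclusion, has strictly fewer old answers once it copies the choices of $r$ in that table. The passive choices are thus free, and they multiply the count by a known factor. \emph{From now on we assume that all passive atoms have been replaced.}

\subsection{Extremal Systems}

Consider finitely many independent random variables, which we call \emph{cells} to distinguish them from query variables. Each cell has an explicitly listed finite domain with positive rational probabilities. A \emph{pattern} $c$ assigns values to a nonempty set $\scp(c)$ of cells, its \emph{scope}. It \emph{occurs} in a full assignment that extends it, and $p_c$ is the probability of this event.

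\begin{definition}[Extremal System]
A set $F$ of patterns is an \emph{extremal system}, or simply a \emph{system}, if any two distinct patterns with intersecting scopes give different values to some cell. It has \emph{width} $k$ if all scopes have at most $k$ cells. We always take $k\ge2$.
\end{definition}

We regard $F$ as a graph in which distinct patterns are adjacent if their scopes intersect. Adjacent patterns never occur together. We write $N[c]$ for $c$ together with its neighbors, and similarly for sets of patterns. The \emph{occurring set} of an assignment consists of the patterns that occur in it. A \emph{solution} is an assignment whose occurring set is empty, and $F$ is \emph{satisfiable} if it has one.

For $U\subseteq F$, let $Z(U)$ be the probability that no pattern of $U$ occurs, and let $\mu_U$ be the product distribution conditioned on this event. We write $Z(U\mid\rho)$ for the same probability conditioned on a partial assignment $\rho$. For $c\in U$, the probability that $c$ is the only pattern of $U$ to occur is
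\begin{equation}\label{eq:only}
Z(U-c)-Z(U)=p_c\,Z(U\setminus N[c]).
\end{equation}
If $U$ is satisfiable, the \emph{load} of $c$ in $U$ is the positive number
\[
\lambda_U(c)=\frac{Z(U-c)}{Z(U)}-1=\frac{p_c\,Z(U\setminus N[c])}{Z(U)}.
\]
Let $d_1,\dots,d_s$ be the neighbors of $c$ in $U$, in any order, and let $U_i=U\setminus\{c,d_1,\dots,d_{i-1}\}$. A telescoping product gives the standard recursion (see~\cite{SS})
\begin{equation}\label{eq:rec}
\frac{\lambda_U(c)}{1+\lambda_U(c)}=p_c\,\frac{Z(U\setminus N[c])}{Z(U-c)}=p_c\prod_{i=1}^s\bigl(1+\lambda_{U_i}(d_i)\bigr).
\end{equation}

To \emph{pop} an occurring pattern is to redraw the cells of its scope. Partial rejection sampling draws an assignment from the product distribution and pops patterns until it reaches a solution. We use the following known facts.

\begin{proposition}[{\cite{GJL}; \cite[Theorem 1, Lemma 2, Theorem 5]{Jer}}]\label{prop:prs}
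On a satisfiable system $F$, partial rejection sampling stops with probability one and its output has law $\mu_F$. If the successive values of each cell are drawn in advance, then the output and the number of pops of each pattern do not depend on the order of the pops. The expected number of pops of $c$ is $\lambda_F(c)$.
\end{proposition}

\begin{example}\label{ex:strip}
For the query $C_3$, take the forward tuples $(i,i+1)$ for $0\le i\le \ell$ and the backward tuples $(i,i-2)$ for $2\le i\le \ell$. Place a tuple with key $i$ in $R$, $S$ or $T$ according to $i\bmod 3$. The key-groups are the cells, and the triangles $i\to i+1\to i+2\to i$ are the patterns. The keys $0$ and $1$ must go forward, so by induction the only falsifying repair goes forward everywhere. On the other hand, if all even keys $i\ge2$ go backward, then the first triangle occurs alone. Its load is therefore at least $2^{\lfloor(\ell-1)/2\rfloor}$.
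\end{example}

\section{The Dichotomy Theorem}\label{sec:dichotomy}

A set $X$ of variables is \emph{closed under} an atom $T$ if $\key(T)\subseteq X$ implies that $X$ contains all variables of $T$. For inconsistent atoms $R$ and $S$, define:
\begin{itemize}
\item $R^+$, the closure of $\key(R)$ under all atoms;
\item $R^{\oplus S}$, the closure of $\key(R)$ under the consistent atoms and the atoms $T$ with $\key(T)\subseteq S^+$.
\end{itemize}
For binary atoms with simple keys these are reachability sets in the query graph. A \emph{path} is a sequence of variables in which consecutive ones occur in a common atom. Connected sets and components of variables refer to such paths.

\begin{definition}[Nested Query]
A pair $(R,S)$ of inconsistent atoms is a \emph{fork} if $R^+\cap S^+\not\subseteq R^{\oplus S}$. It is a \emph{bridge} if some path from a variable of $\key(R)$ to a variable of $\key(S)$ avoids $R^+\cap S^+$. A query with no fork and no bridge is \emph{nested}.
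\end{definition}

\begin{example}
A strongly connected query is nested, because all the sets $R^+$ and $R^{\oplus S}$ contain every variable. The query $K_2=R(\ul x,y),S(\ul z,w),T^c(\ul y,w),U^c(\ul x,z)$ of~\cite{KS} is nested as well: here $R^+\cap S^+=S^+=\{z,w\}$ and $R^{\oplus S}=\{x,z,w\}$.

In $P_3$ the atom $T$ is passive and becomes $T^c(\ul z)$. Then $R^+\cap S^+=\{y,z\}$ and $R^{\oplus S}=\{x\}$, so $(R,S)$ is a fork. In $B$ we have $R^+\cap S^+=\emptyset$, and the path $x,y$ makes $(R,S)$ a bridge. This query has no fork.
\end{example}

The following is the precise form of Theorem~\ref{th:main}.

\begin{theorem}[Dichotomy Theorem]\label{th:dichotomy}
Let $Q$ be a self-join-free Boolean conjunctive query whose passive atoms have been replaced.
\begin{enumerate}
\item If $Q$ is nested, then its frugal repairs admit an FPRAS and an almost uniform sampler.
\item If $Q$ has a fork, then for some $\delta>0$ it is NP-hard to approximate $\Frugal(Q)$ within a factor $2^{\delta n}$, on instances that may contain duplicate rows.
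\item If $Q$ has a bridge, then \BIS{} has an approximation-preserving reduction to $\Frugal(Q)$, even on instances without duplicate rows.
\end{enumerate}
Both hardness results hold on instances where $Q$ is not certain.
\end{theorem}

Since \BIS{} has an FPRAS relative to an NP oracle (see~\cite{DGGJ}), every query that is not nested is \BIS-hard. The algorithm for part (1) also decides certainty, so the same classification holds for counting the repairs that falsify $Q$.

We will use one simple property of closures several times.

\begin{lemma}\label{lem:back}
Let $X$ be the closure of $X_0$ under some set of atoms, and let $Y$ be closed under the same atoms. Then every variable of $X\setminus Y$ is joined to $X_0$ by a path that avoids $Y$.
\end{lemma}

\begin{proof}
If the variable is not in $X_0$, it was added by an atom whose key variables were already present. One of them lies outside $Y$, since $Y$ is closed under this atom. Continue from that variable.
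\end{proof}

\section{Strongly Connected Queries}\label{sec:scc}

We derive Theorem~\ref{th:scc} from a statement that does not mention queries.

\begin{theorem}\label{th:extremal}
Fix $k$. Let $F$ be an extremal system of width $k$, and let $\beta=\min_{c\in F}p_c$. Satisfiability of $F$ can be decided in polynomial time. If $F$ is satisfiable, an exact sample from $\mu_F$ can be drawn in expected time polynomial in the input size and $1/\beta$. Moreover, $Z(F)$ can be estimated within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $1/\beta$ and $1/\varepsilon$.
\end{theorem}

If the cells are uniform on at most $q$ values, then $1/\beta\le q^k$, so the dependence on $\beta$ disappears. A general bad event on $k$ cells can be split into its forbidden assignments, so the use of patterns is no restriction. In this section $m=|F|$.

\subsection{Long Holes}

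A \emph{hole} is an induced cycle of the graph $F$ with at least four patterns. It is \emph{long} if its length exceeds $2k$. Long holes play the role that long cycles of the instance graph play for cycle queries in~\cite{KS}.

\begin{lemma}\label{lem:single}
If $F$ is connected and $c\in F$, then some assignment has occurring set $\{c\}$.
\end{lemma}

\begin{proof}
Start with any assignment and write the patterns over it in order of decreasing distance from $c$. The pattern $c$ is written last, so it occurs. For $d\ne c$, let $e$ be the last pattern written in $N[d]$. Then $e\ne d$, because $d$ has a neighbor closer to $c$. So $e$ and $d$ disagree on some cell, and this cell is never overwritten after $e$.
\end{proof}

\begin{lemma}\label{lem:ring}
If $c$ lies on a long hole of length $L$, then $Z(F)\ge\beta^L Z(F-c)$.
\end{lemma}

\begin{proof}
Let the hole be $H=c_1,\dots,c_L$, with indices modulo $L$. A cell lies in at most two of these scopes, and then in consecutive ones. Define a partial assignment $\rho$ on their union by letting $\rho$ agree with $c_i$ on $\scp(c_i)\setminus\scp(c_{i+1})$. Its probability is at least $\beta^L$.

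The scope of a pattern $d\in N[H]$ meets at least one and at most $2k<L$ of these scopes. Hence for some $i$ it meets $\scp(c_i)$ and misses $\scp(c_{i+1})$. In particular $d\ne c_i$, so $d$ disagrees with $c_i$ on some cell, and on that cell $\rho$ agrees with $c_i$. Thus $\rho$ rules out every pattern of $N[H]$. The other patterns involve no cell of $\rho$. Therefore $Z(F)\ge\beta^LZ(F\setminus N[H])\ge\beta^LZ(F-c)$.
\end{proof}

An \emph{evaluator} for $F$ is a data structure from which $Z(U\mid\rho)$ can be computed exactly in polynomial time, for every $U\subseteq F$ and every $\rho$. By fixing the cells one at a time, it also yields exact samples from $\mu_U$ conditioned on $\rho$.

\begin{lemma}\label{lem:eval}
For a system of fixed width $k$, one can find a long hole or an evaluator in polynomial time.
\end{lemma}

\begin{proof}
Kosowski, Li, Nisse and Suchan~\cite{KLNS} give a polynomial-time algorithm that, for a graph and an integer $\ell\ge3$, returns an induced cycle of length more than $\ell$ or a tree decomposition in which each bag contains a path of at most $\ell-1$ vertices that dominates the bag. Apply it to each component with $\ell=2k$, and suppose that no long hole is returned. The scopes on a dominating path contain fewer than $2k^2$ cells, and every scope in the bag meets them. So a bag has no independent subset of size $2k^2$. By inclusion--exclusion,
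\[
Z(U\mid\rho)=\sum_{J\subseteq U\text{ independent}}\ \prod_{c\in J}\bigl(-\Pr[c\text{ occurs}\mid\rho]\bigr).
\]
The usual dynamic program over the decomposition computes this sum. Its states are the intersections of $J$ with a bag, and there are $m^{O(k^2)}$ of them per bag.
\end{proof}

\begin{corollary}\label{cor:minimal}
The inclusion-minimal occurring sets of a system are the sets that contain one pattern from each unsatisfiable component and nothing else. For fixed width, one can find the unsatisfiable components, and an evaluator for each, in polynomial time.
\end{corollary}

\begin{proof}
Different components use disjoint cells, so the first claim follows from Lemma~\ref{lem:single}. For the second, apply Lemma~\ref{lem:eval} to each component $U$. If it returns a long hole, then $Z(U)>0$ by Lemmas~\ref{lem:single} and~\ref{lem:ring}. Otherwise we can compute $Z(U)$.
\end{proof}

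Lemma~\ref{lem:ring} bounds the loads on a long hole by $\beta^{-L}$, which may be exponential in $m$. Our central technical result gives a polynomial bound for at least one pattern of the hole. Put
\[
g=17k^4,\qquad \Lambda=(m+1)^2\beta^{-g}.
\]

\begin{theorem}[Load Bound]\label{th:load}
In a satisfiable system $F$ of width $k$, every long hole contains a pattern $c$ with $\lambda_F(c)\le\Lambda$.
\end{theorem}

We prove it in Section~\ref{sub:load}, after showing how it is used.

\subsection{The Sampling Algorithm}

Patterns of very large load cannot be popped one at a time. The next lemma performs all their pops at once.

\begin{lemma}\label{lem:skip}
Let $M$ be a satisfiable system with an evaluator, and let $\sigma$ be any assignment. In expected polynomial time one can sample the result of starting from $\sigma$ and popping patterns of $M$ until none occurs.
\end{lemma}

\begin{proof}
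By Proposition~\ref{prop:prs} we may choose the order of the pops. For $c\in U\subseteq M$, let $d_1,\dots,d_s$ be the neighbors of $c$ in $U$, and let $W_i=(U\setminus N[c])\cup\{d_1,\dots,d_i\}$. Thus $W_s=U-c$. Define
\begin{quote}
$\Fix(U,c)$: while $c$ occurs, pop $c$ and then call $\Fix(W_i,d_i)$ for $i=1,\dots,s$.
\end{quote}
If no pattern of $U-c$ occurs before this call, then no pattern of $U$ occurs after it. We list $M$ as $c_1,c_2,\dots$ and call $\Fix(\{c_1,\dots,c_i\},c_i)$ for each $i$ in turn.

\emph{Removing the assignment from the state.} Let $O$ be the current set of cells that have never been redrawn. Let $\sigma_O$ be the restriction of $\sigma$ to $O$, and let $\mu_U^O$ be $\mu_U$ conditioned on $\sigma_O$. We claim that, given the outcomes of all earlier loop tests, the current assignment has law $\mu^O_{U-c}$ at every test in $\Fix(U,c)$, and law $\mu^O_U$ when the call returns.

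This holds at the first test, where $O$ contains all cells and $U-c$ is empty. A negative test turns $\mu^O_{U-c}$ into $\mu^O_U$. After a positive test, the assignment is conditioned on $\sigma_O$, on $c$, and on avoiding $W_0$; the neighbors of $c$ are excluded automatically. Since $W_0$ involves no cell of $c$, the pop produces $\mu_{W_0}^{O\setminus\scp(c)}$. The inner calls then add $d_1,\dots,d_s$ in turn, and the claim follows by induction on the number of tests.

We may therefore run the procedure while storing only $O$ and the call stack. A test in $\Fix(U,c)$ is declared negative with probability $a=Z(U\mid\sigma_O)/Z(U-c\mid\sigma_O)$, and at the end we draw from $\mu^O_M$. The denominator is positive in every state that can be reached.

\emph{Quiet calls.} A call, or one round of its loop, is \emph{quiet} if it leaves $O$ unchanged. Let $U^*$ consist of the patterns of $U$ whose scopes miss the current $O$. We claim that $\Fix(U,c)$ is quiet with probability
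\begin{equation}\label{eq:quiet}
\iota(U,c)=\frac{Z(U\mid\sigma_O)}{Z(U-c\mid\sigma_O)}\cdot\frac{Z((U-c)^*)}{Z(U^*)}.
\end{equation}
If $c\notin U^*$, the call is quiet exactly when its first test is negative, and the second factor is $1$. If $c\in U^*$, we use induction on $|U|$. The probability that a test is positive and the ensuing round is quiet equals
\[
b=p_c\,\frac{Z(W_0\mid\sigma_O)}{Z(W_s\mid\sigma_O)}\prod_{i=1}^s\iota(W_i,d_i)
=p_c\,\frac{Z(W_0^*)}{Z(W_s^*)}
=1-\frac{Z(U^*)}{Z(U^*-c)},
\]
by telescoping and~\eqref{eq:only}. A quiet round returns to the same state. The call is thus quiet with probability $a/(1-b)$, which is~\eqref{eq:quiet}.

\emph{Skipping quiet steps.} The following procedures simulate the effect of a call on $O$. The first does so unconditionally, and the second conditioned on the call not being quiet.
\begin{quote}
$\Run(U,c)$: with probability $\iota(U,c)$ return; otherwise call $\Force(U,c)$.

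$\Force(U,c)$: if $c\notin U^*$, delete $\scp(c)$ from $O$ and set $i=0$. Otherwise choose $i\ge1$ with probability proportional to $(1-\iota(W_i,d_i))\prod_{j<i}\iota(W_j,d_j)$, and call $\Force(W_i,d_i)$. In either case, then call $\Run(W_j,d_j)$ for $j=i+1,\dots,s$, and finally $\Run(U,c)$.
\end{quote}
Indeed, a call that is not quiet consists of some quiet rounds, one round that is not quiet, and an unconditioned continuation. The quiet rounds can be dropped. If $c\in U^*$, the next round has a first inner call that is not quiet, and $i$ is its index.

Each call of $\Force$ begins by shrinking $O$ or by calling $\Force$ on a smaller set. So there are at most $m$ such calls per cell, and each makes at most $m$ calls of $\Run$. All probabilities are rational numbers that the evaluator supplies.
\end{proof}

\paragraph{Algorithm \textsc{ExtremalSample}.} The input is a satisfiable system $F$. Let $\tau=\lceil2m\Lambda\rceil$. We make independent attempts until one returns. An attempt draws $\sigma$ from the product distribution, sets $M=\emptyset$, and repeats three steps:
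\begin{enumerate}
\item Use Lemma~\ref{lem:skip} to pop patterns of $M$ until none occurs.
\item If $\sigma$ is a solution, return it. Otherwise pop the first occurring pattern $c$.
\item If this was the $\tau$-th pop of $c$, add $c$ to $M$ and apply Lemma~\ref{lem:eval} to $M$. If a long hole is found, abandon the attempt.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:extremal}]
Satisfiability is decided by Corollary~\ref{cor:minimal}. An attempt makes at most $m\tau$ pops in Step 2, so it takes expected polynomial time.

For the analysis, carry out Step 1 by repeatedly popping the first occurring pattern of $M$. This does not change the law of the outcome. An attempt is now an initial part of a run of partial rejection sampling. If it is abandoned, then by Theorem~\ref{th:load} some pattern of load at most $\Lambda$ has been popped $\tau$ times. By Proposition~\ref{prop:prs} and Markov's inequality, this has probability at most $m\Lambda/\tau\le1/2$.

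Abandoning attempts introduces no bias. Every decision depends only on the sequence of occurring sets seen so far. Given this sequence, the assignment follows the product distribution conditioned on the last occurring set $J$, as in~\cite{GJL}. To check this by induction, note that a pop of $c\in J$ leaves the product distribution conditioned on the event that the occurring patterns outside $N[c]$ are exactly $J-c$. The next occurring set determines that this event holds, so conditioning on it restores the claim. Taking $J=\emptyset$ shows that a returned assignment has law $\mu_F$.

Counting follows by self-reduction~\cite{JVV}. Fixing a cell to a value, and discarding the patterns that disagree with it, preserves extremality and the width and does not decrease $\beta$. Fix the cells in turn, each to its most frequent value in polynomially many samples. The system stays satisfiable. With high probability each chosen value has inverse polynomial conditional probability, and its frequency estimates that probability with small relative error. We obtain a solution $\sigma$ and an estimate of $\mu_F(\sigma)$, and $Z(F)=\Pr[\sigma]/\mu_F(\sigma)$. A time limit turns the expected running time into a worst-case bound.
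\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scc}]
We may assume that some atom is inconsistent. Take the key-groups of the inconsistent relations as cells. The value of a cell is the tuple in a uniformly chosen row. Each answer in $Q^f(I)$ gives a pattern, formed by the tuples that it uses in these relations.

Suppose that two answers use a common key-group, and never use different tuples of one key-group. Then they agree on one variable, and agreement spreads along every edge of the query graph, so they are equal. Hence the answers correspond one-to-one to the patterns of a system with scopes of size at most $|Q|$ and with $\beta\ge n^{-|Q|}$. A repair is frugal exactly when its occurring set is minimal.

By Corollary~\ref{cor:minimal}, we can treat the components independently. A satisfiable component $U$ contributes the factor $Z(U)$ to the fraction of frugal repairs, and Theorem~\ref{th:extremal} estimates it and samples from $\mu_U$. An unsatisfiable component $U$ contributes $\sum_{c\in U}p_cZ(U\setminus N[c])$, which its evaluator computes exactly. To sample, choose $c$ in proportion to its term, fix the cells of $c$, and draw the others from $\mu_{U\setminus N[c]}$. Unused key-groups, and the choice among equal rows, are uniform.
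\end{proof}

The unsatisfiable components in this proof are exactly the or-sets of~\cite{KS}.

\subsection{Proof of the Load Bound}\label{sub:load}

Lemma~\ref{lem:ring} already handles long holes of length at most $g$. We first show that deleting the patterns of small load changes the other loads by only a polynomial factor. In what remains, a long hole can be unrolled into a cycle of twice the length, in a system with two copies of each pattern. We then bound the load by comparing the two systems.

\begin{lemma}\label{lem:delete}
If $F$ is satisfiable and $c\in U\subseteq F$, then
\[
1+\lambda_F(c)\le\bigl(1+\lambda_U(c)\bigr)\Bigl(1+\sum_{d\in F\setminus U}\lambda_F(d)\Bigr).
\]
\end{lemma}

\begin{proof}
Extend each pattern outside $U$ by a private cell that takes the required value with probability $t$. This gives a satisfiable system with the same graph. Write $Z_t$ for its function $Z$, which is positive and nonincreasing in $t\in[0,1]$.

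The nonnegative, nondecreasing, convex functions of $t$ are closed under products, and under $h\mapsto1/(1-h)$ for $h<1$. By induction on~\eqref{eq:rec}, every quantity $\lambda/(1+\lambda)$ in the new system is such a function. Hence $q(t)=Z_t(F)/Z_t(F-c)$ is concave, and
\[
q(0)\le q(1)-q'(1)\le q(1)\Bigl(1-\frac{Z_1'(F)}{Z(F)}\Bigr),
\]
where primes are derivatives in $t$ and we used $Z'_1(F-c)\le0$. In terms of the original system,
\[
Z_t(F)=\sum_{J\subseteq F\setminus U}(1-t)^{|J|}\Pr[\text{the occurring set is }J],
\]
so $-Z'_1(F)/Z(F)=\sum_{d\notin U}\lambda_F(d)$. Finally, $1/q(0)=1+\lambda_U(c)$ and $1/q(1)=1+\lambda_F(c)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $F'$ and $F$ be satisfiable systems. Let $\psi:F'\to F$ satisfy $p_{\psi(a)}=p_a$, and suppose that every neighbor of $\psi(a)$ is the image of a neighbor of $a$, for all $a\in F'$. If $c=\psi(a)\in U\subseteq F$ and $\{a\}\cup\psi^{-1}(U-c)\subseteq U'\subseteq F'$, then $\lambda_U(c)\le\lambda_{U'}(a)$.
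\end{lemma}

\begin{proof}
We use induction on $|U|$. Let $d_i$ and $U_i$ be as in~\eqref{eq:rec}, and choose neighbors $a_i$ of $a$ with $\psi(a_i)=d_i$. Apply~\eqref{eq:rec} to $a$ in $U'$, listing $a_1,\dots,a_s$ first. The set $U'\setminus\{a,a_1,\dots,a_{i-1}\}$ contains $\psi^{-1}(U_i)$. By induction, the $i$-th factor for $a$ is at least the $i$-th factor for $c$. Any further factors are at least $1$.
\end{proof}

Taking $\psi$ to be the identity shows that $\lambda_U(c)$ is nondecreasing in $U$. The next lemma shows that inverse loads add along a path, much like resistances in series.

\begin{lemma}\label{lem:series}
If $c_0,\dots,c_L$ is a simple path in a satisfiable system $F$, with $L\ge1$, then
\[
\lambda_{F-c_L}(c_0)\le\sum_{i=1}^L\frac{\lambda_F(c_0)}{\lambda_F(c_i)}.
\]
\end{lemma}

\begin{proof}
Let $y_i=\lambda_{F-c_i}(c_0)$, and let $P(J)$ be the probability that the occurring set is $J$. Then
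\[
y_i=\frac{P(\{c_0\})+P(\{c_0,c_i\})}{P(\emptyset)+P(\{c_i\})}
\le\frac{\lambda_F(c_0)}{\lambda_F(c_i)}+\frac{P(\{c_0,c_i\})}{P(\{c_i\})}.
\]
The last term is zero if $c_0$ and $c_i$ are adjacent, and in particular if $i=1$. Otherwise it equals $\lambda_{F\setminus N[c_i]}(c_0)$. This is at most $y_{i-1}$ by monotonicity, since $c_{i-1}\in N[c_i]$. The bound follows by induction on $i$.
\end{proof}

A \emph{signing} gives each edge $cd$ of the graph $F$ a value $\omega(c,d)\in\mathbb Z_2$, in such a way that the sum over every triangle is $0$. A cycle is \emph{odd} if its sum is $1$.

\begin{lemma}\label{lem:odd}
If $F$ is satisfiable, then a cycle of length $L$ that is odd for some signing contains a pattern $c$ with $\lambda_F(c)\le L$.
\end{lemma}

\begin{proof}
Put $\omega(c,c)=0$. For each cell $x$ that lies in some scope, fix a pattern $c_x$ with $x\in\scp(c_x)$, and make two independent copies $(x,0)$ and $(x,1)$. For $c\in F$ and $i\in\mathbb Z_2$, let the pattern $(c,i)$ give the value $c(x)$ to the cell $(x,i+\omega(c,c_x))$, for every $x\in\scp(c)$. Let $F'$ be the set of these patterns.

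The scopes of $(c,0)$ and $(c,1)$ are disjoint. If $c\ne d$ share a cell $x$, then $\omega(c,c_x)+\omega(d,c_x)=\omega(c,d)$ by the triangle condition. So $(c,i)$ and $(d,j)$ use the same copy of $x$ exactly when $i+j=\omega(c,d)$. This condition does not depend on $x$. If the two patterns share any cell, they therefore share one on which they disagree. Thus $F'$ is an extremal system. It is satisfiable, because a solution of $F$ can be written on both copies. The map $\psi(c,i)=c$ meets the hypothesis of Lemma~\ref{lem:compare}.

The odd cycle lifts to one cycle of length $2L$ in $F'$. Let $a=(c,i)$ have the least load $\lambda_{F'}$ on it, and let $a'=(c,i+1)$. The cycle contains a path of length $L$ from $a$ to $a'$. Lemmas~\ref{lem:compare} and~\ref{lem:series} give $\lambda_F(c)\le\lambda_{F'-a'}(a)\le L$.
\end{proof}

It remains to find the signing. The first half of the next proof is a parity argument for the connectivity of boundaries, in the style of Tim\'ar~\cite{Tim}.

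\begin{lemma}\label{lem:signing}
If a system of width $k$ has no long hole of length at most $g$, then each of its long holes is odd for some signing.
\end{lemma}

\begin{proof}
Let $c_0,\dots,c_{2k}$ be consecutive patterns on a long hole $H$. Let $X$ be the union of the scopes of $c_1,\dots,c_{2k-1}$, so $|X|<2k^2$. Let $S$ consist of the patterns other than $c_0,c_{2k}$ whose scopes meet $X$. Let $\partial S$ consist of the patterns outside $S$ with a neighbor in $S$. It contains $c_0$ and $c_{2k}$. Let $A$ be the component of $c_0$ in the graph induced on $\partial S$.

Give the value $1$ to the edges between $S$ and $A$, and $0$ to all other edges. If a triangle has such an edge, its third vertex lies in $S$, or lies in $\partial S$ and hence in $A$. The triangle then has exactly two such edges, so this is a signing. The only edges of $H$ that leave $S$ are $c_0c_1$ and $c_{2k-1}c_{2k}$. Hence $H$ is odd unless $c_{2k}\in A$.

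Suppose that $c_{2k}\in A$, and let $P$ be a shortest path from $c_0$ to $c_{2k}$ in $A$. The scopes of its inner vertices miss $X$. Together with $c_1,\dots,c_{2k-1}$ it therefore forms a long hole, so $P$ has length more than $g-2k\ge16k^4$.

Take the $2k^2+1$ vertices at positions $0,8k^2,16k^2,\dots,16k^4$ of $P$, and choose for each a neighbor in $S$. For two of these vertices, $b$ and $b'$, the chosen neighbors $s$ and $s'$ contain the same cell of $X$. Thus $s$ and $s'$ are equal or adjacent. On the segment of $P$ from $b$ to $b'$, mark the vertices adjacent to $s$ or $s'$. Both ends are marked. At most $4k$ vertices are marked, since a cell lies in at most two scopes of an induced path. So two consecutive marked vertices are at distance at least $8k^2/4k=2k$ along $P$.

Close the subpath between them through one of $s,s'$, if one is adjacent to both its ends, and otherwise through both. The result is a hole of length more than $2k$ and at most $16k^4+3\le g$, a contradiction.
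\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:load}]
Let $U=\{c\in F:\lambda_F(c)>\beta^{-g}\}$. We may assume that the given hole lies in $U$. By Lemma~\ref{lem:ring}, the system $U$ has no long hole of length at most $g$. By Lemmas~\ref{lem:signing} and~\ref{lem:odd}, applied to $U$, the hole contains a pattern $c$ with $\lambda_U(c)\le m$. Lemma~\ref{lem:delete} gives $1+\lambda_F(c)\le(1+m)(1+m\beta^{-g})\le\Lambda$.
\end{proof}

\section{The Approximation Algorithm}\label{sec:algorithm}

In this section we prove part (1) of Theorem~\ref{th:dichotomy}. A nested query has a \emph{core} that behaves like a strongly connected query. Once the core is repaired, the rest falls apart into independent smaller queries.

\subsection{Cores}

Let $Q$ be nested, with at least one inconsistent atom. Let $D$ be the intersection of the sets $R^+$ over all inconsistent atoms $R$. It is closed under all atoms. The \emph{core} $K$ is the possibly empty set of inconsistent atoms $R$ with $\key(R)\subseteq D$.

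Let $V_1,\dots,V_h$ be the components of the variables outside $D$, and let $Q_j$ consist of the atoms that meet $V_j$. Each atom of $Q_j$ has a key variable in $V_j$. The atoms in no $Q_j$ have all their variables in $D$, and the inconsistent ones among them form $K$. For a valuation $t$ of $D$, we write $Q_j[t]$ for the result of substituting $t$ in $Q_j$. Substitution creates no passive atom.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item For each inconsistent atom $R$, the closure of $\key(R)$ under $K$ and the consistent atoms contains $D$.
\item Each $Q_j[t]$ is nested and has fewer inconsistent atoms than $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $R$. We claim that the sets $R^+\cap S^+$, for inconsistent $S$, form a chain. Otherwise there are $S,T$ and variables $x\in(R^+\cap S^+)\setminus T^+$ and $y\in(R^+\cap T^+)\setminus S^+$. By Lemma~\ref{lem:back}, $x$ is joined to both $\key(S)$ and $\key(R)$ by paths that avoid $T^+$. Likewise $y$ is joined to both $\key(R)$ and $\key(T)$ by paths that avoid $S^+$. Together these four paths make $(S,T)$ a bridge, which proves the claim.

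The least member of the chain is $D$, so $R^+\cap S^+=D$ for some $S$. Any inconsistent atom used in computing $R^{\oplus S}$ has its key in $R^+\cap S^+$, and thus belongs to $K$. Since $(R,S)$ is not a fork, $D\subseteq R^{\oplus S}$. This proves (1).

If $K\ne\emptyset$, each $Q_j$ omits an inconsistent atom. If $K=\emptyset$, the atoms $R$ and $S$ above do not lie in the same $Q_j$, since they would form a bridge. Again each $Q_j$ omits one.

Finally, a set $X\subseteq V_j$ is closed under an atom of $Q_j[t]$ exactly when $X\cup D$ is closed under the corresponding atom of $Q$. Also, $X\cup D$ is always closed under the atoms outside $Q_j$. For inconsistent $R,S$ in $Q_j$ we have $D\subseteq R^+\cap S^+$. It follows that, in $Q_j[t]$, the set $R^+$ becomes $R^+\setminus D$ and the set $R^{\oplus S}$ becomes a superset of $R^{\oplus S}\setminus D$. A fork or bridge of $Q_j[t]$ would therefore be one of $Q$.
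\end{proof}

Fix an instance $I$, and let $\mathcal T$ be the set of restrictions to $D$ of the answers in $Q^f(I)$. For $t\in\mathcal T$, let $c_t=\{t(R):R\in K\}$. Let $B_t$ be the set of key-groups of inconsistent relations that are used by answers extending $t$, and let $B_{t,j}$ be the part that belongs to $Q_j$.

A repair $r$ \emph{selects} $t$ if it contains $c_t$. In that case its answers that extend $t$ are
\begin{equation}\label{eq:product}
\{t\}\times Q_1[t]^f(r)\times\dots\times Q_h[t]^f(r).
\end{equation}
The factor $Q_j[t]^f(r)$ depends only on the choices in $B_{t,j}$, because every answer of $Q_j[t]$ in $I$ extends to an answer of $Q$ in $I$ that agrees with $t$. We call $t$ \emph{live} if it is selected and~\eqref{eq:product} is nonempty.

\begin{lemma}\label{lem:disjoint}
If $t\ne t'$ and $c_t\cup c_{t'}$ satisfies the keys, then $B_t\cap B_{t'}=\emptyset$.
\end{lemma}

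\begin{proof}
Otherwise an answer extending $t$ and an answer extending $t'$ agree on $\key(R)$ for some inconsistent $R$. The set of variables on which they agree is closed under $K$ and the consistent atoms. By Lemma~\ref{lem:core}(1) it contains $D$, so $t=t'$.
\end{proof}

\begin{lemma}\label{lem:frugal}
A repair $r$ is frugal for $Q$ if and only if its live set is inclusion-minimal among all live sets, and $r$ is frugal for $Q_j[t]$ for every live $t$ and every $j$.
\end{lemma}

\begin{proof}
Suppose that both conditions hold and $Q^f(r')\subseteq Q^f(r)$. Then the live sets are equal. For each live $t$, the nonempty products~\eqref{eq:product} are contained in one another factor by factor, so they are equal. Thus $r$ is frugal.

Conversely, suppose that $t$ is live and some repair has a strictly smaller answer set for $Q_j[t]$. Copy its choices on $B_{t,j}$ into $r$. This shrinks~\eqref{eq:product}, and by Lemma~\ref{lem:disjoint} it affects no other selected tuple. Suppose instead that some $r'$ has a strictly smaller live set $L$. For each $t\in L$ and each $j$, copy the choices of $r$ on $B_{t,j}$ into $r'$. By Lemma~\ref{lem:disjoint}, the other tuples selected by $r'$ do not become live. The new repair has exactly those answers of $r$ that extend a member of $L$. In both cases $r$ is not frugal.
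\end{proof}

\subsection{The Recursive Algorithm}

Let $\phi(Q)$ be the fraction of repairs of $I$ that are frugal for $Q$. Let $f_{t,j}$ be the fraction that falsify $Q_j[t]$. It is $0$ if $Q_j[t]$ is certain, and $\phi(Q_j[t])$ otherwise. Since $Q_j[t]$ has an answer in $I$, we have $1-f_{t,j}\ge n^{-|Q|}$.

We now define a system $F$. Its cells are the key-groups of $K$ and, for each $t\in\mathcal T$, a coin that shows heads with probability $\pi_t=\prod_j(1-f_{t,j})$. A coin with $\pi_t=1$ has a single value. For each $t$ there is one pattern, also called $t$, which requires the tuples $c_t$ and heads on the coin of $t$.

By Lemma~\ref{lem:disjoint}, $F$ is extremal. Moreover, given the choices in $K$, the selected tuples of a uniform repair are live independently, with probabilities $\pi_t$. Hence the choices in $K$ and the live set have the same joint law as the choices in $K$ and the occurring set of $F$. In particular $p_t$ is the probability that $t$ is live. So $F$ has width $|Q|+1$, at most $n^{|Q|}$ patterns, and $\beta\ge n^{-|Q|}$. The query is certain exactly when $F$ is unsatisfiable.

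If $t$ lies in an unsatisfiable component $U$, then $\pi_t=1$. Otherwise we could take an assignment in which $t$ is the only occurring pattern of $U$ (Lemma~\ref{lem:single}) and turn its coin. For such a $t$, being live therefore puts no condition on the choices in the sets $B_{t,j}$. Corollary~\ref{cor:minimal} and Lemma~\ref{lem:frugal} now give
\begin{equation}\label{eq:phi}
\phi(Q)=\prod_{U\text{ satisfiable}}Z(U)\ \cdot\prod_{U\text{ unsatisfiable}}\ \sum_{t\in U}w_t,
\qquad w_t=p_t\,Z(U\setminus N[t])\prod_j\phi(Q_j[t]),
\end{equation}
where $U$ ranges over the components of $F$.

\paragraph{Algorithm \textsc{FrugalCount}.} If $Q$ has no inconsistent atom, then $\phi(Q)=1$ and certainty is query evaluation. Otherwise, recursively decide certainty and estimate $\phi$ for every $Q_j[t]$. Build $F$ from these estimates, and find its unsatisfiable components. Then evaluate~\eqref{eq:phi} using Theorem~\ref{th:extremal}. The count is $\phi(Q)$ times the product of the sizes of all key-groups.

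\paragraph{Algorithm \textsc{FrugalSample}.} With no inconsistent atom there is one repair. Otherwise:
\begin{enumerate}
\item From each unsatisfiable component choose one $t$, in proportion to $w_t$. Let $L$ be the chosen set.
\item Fix the patterns of $L$ and draw the other cells from $\mu_{F\setminus N[L]}$. Keep the resulting tuples of $K$, choosing uniformly among equal rows.
\item For each $t\in L$ and each $j$, fill $B_{t,j}$ from a recursive sample for $Q_j[t]$.
\item For each selected $t\notin L$, choose $j$ in proportion to $f_{t,j}\prod_{i<j}(1-f_{t,i})$. Fill $B_{t,j}$ from a recursive sample for $Q_j[t]$. For each $i<j$, fill $B_{t,i}$ uniformly, repeating until $Q_i[t]$ is true.
\item Fill all remaining key-groups uniformly.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}(1)]
We use induction on the number of inconsistent atoms, as Lemma~\ref{lem:core}(2) permits. Suppose first that all estimates and recursive samples are exact. The count is then correct by~\eqref{eq:phi}. Steps 1 and 2 draw the live set and the choices in $K$ of a uniform frugal repair. Given these, the choices for different selected tuples are independent by Lemma~\ref{lem:disjoint}. Step 3 makes them frugal for the live tuples. Step 4 conditions them on some factor being empty, by choosing the first empty factor. That query $Q_j[t]$ is not certain, so its frugal repairs are its falsifying repairs. Each trial in Step 4 succeeds with probability at least $n^{-|Q|}$.

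We turn to the errors. Satisfiability of a component depends on the coins only through the information of whether $\pi_t=1$. So all certainty tests are deterministic and exact. Estimate each nonzero $f_{t,j}$ within relative error $\eta n^{-|Q|}$. Then both $f_{t,j}$ and $1-f_{t,j}$ have relative error at most $\eta$. Consequently both $\pi_t$ and
\[
1-\pi_t=\sum_jf_{t,j}\prod_{i<j}(1-f_{t,i})
\]
have relative error $O(\eta)$. The probability of every assignment of $F$ changes by a factor $e^{\pm O(\eta|\mathcal T|)}$, and hence so does every probability and conditional probability.

Both algorithms make polynomially many calls to the recursion and to Theorem~\ref{th:extremal}, and~\eqref{eq:phi} involves no subtraction. It therefore suffices to take $\eta$, and the error of each call, to be $\varepsilon/n^{O(1)}$. Taking medians makes the failure probability of each estimate equally small. The recursion has depth at most $|Q|$, so the total time is polynomial.
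\end{proof}

\section{The Hard Case}\label{sec:hard}

We now prove parts (2) and (3) of Theorem~\ref{th:dichotomy}. Like the hardness proof of~\cite{KS}, both reductions label each variable by the information that its values carry. We say that an atom \emph{meets} a set if one of its variables belongs to the set.

\begin{definition}[Valid Pair]
Let $R,S$ be inconsistent atoms. Two sets of variables $E,W$ form a \emph{valid pair} for $(R,S)$ if:
\begin{enumerate}
\item $E$ and $W$ are connected, and some atom meets both;
\item every atom that meets $E$ has a key variable in $E$;
\item every atom that meets $W$ but has no key variable in $W$ is inconsistent and has a key variable in $E$;
\item $\key(R)$ meets $E$ but not $W$, and $\key(S)$ meets $W$ but not $E$.
\end{enumerate}
The atoms in condition (3) are called \emph{choosers}.
\end{definition}

\begin{proposition}\label{prop:valid}
A bridge has a valid pair with no chooser. A fork has a valid pair with at least one chooser.
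\end{proposition}

\begin{proof}
In both cases $\key(R)\not\subseteq S^+$. For a bridge this is immediate. For a fork, the opposite would give $R^{\oplus S}=R^+$. Let $E$ be the component of the variables outside $S^+$ that contains $\key(R)\setminus S^+$. It misses $\key(S)$, and it satisfies condition (2) because $S^+$ is closed under all atoms. By Lemma~\ref{lem:back}, $R^+\setminus S^+\subseteq E$.

For a bridge, define $W$ symmetrically, as the component outside $R^+$ that contains $\key(S)\setminus R^+$. Then there is no chooser, condition (4) holds, and $S^+\setminus R^+\subseteq W$. Follow the path of the bridge from $\key(R)$ to its first variable in $S^+$. That variable is not in $R^+$, so it lies in $W$. Its predecessor lies in $E$. This gives condition (1).

For a fork, put $X=R^{\oplus S}$ and choose $z\in(R^+\cap S^+)\setminus X$. Let $W$ be the component of $z$ among the variables outside $X$. It misses $\key(R)$. The set $S^+$ is the closure of $\key(S)$ under the atoms with keys in $S^+$, and $X$ is closed under these atoms. So $W$ meets $\key(S)$ by Lemma~\ref{lem:back}, and condition (4) holds.

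Let $T$ meet $W$ and have no key variable in $W$. Then $\key(T)\subseteq X$, but $X$ is not closed under $T$. Hence $T$ is inconsistent and has a key variable in $X\setminus S^+\subseteq E$. This is condition (3). Such an atom exists, since otherwise the complement of $W$ would be closed under all atoms and would contain $R^+$, although $z\in R^+\cap W$. It meets both sets, which gives condition (1).
\end{proof}

\paragraph{Instance Construction.} Fix a valid pair and a bipartite graph $\Gamma$ without isolated vertices. For an edge from a left vertex $e$ to a right vertex $w$, define a valuation $\theta_{ew}$. The value of a variable $x$ records $e$ if $x\in E$, records $w$ if $x\in W$, and records nothing else. The instance contains each tuple $\theta_{ew}(T)$ once, for all atoms $T$ and all edges $ew$.

If $T$ is not a chooser, its key determines its tuple, by conditions (2) and (3). In particular, the consistent relations satisfy their keys. A chooser has one key-group for each left vertex $e$, with one row for each neighbor of $e$. The relation $S$ has one key-group for each right vertex, and $R$ has one for each left vertex.

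The answers are exactly the valuations $\theta_{ew}$. Indeed, in any answer all variables of $E$ record the same $e$ and all variables of $W$ record the same $w$, by connectivity. An atom that meets both sets forces $ew$ to be an edge.

We will also add \emph{dummy} rows. An inconsistent atom is not passive, so some non-key position holds a constant or a variable that occurs again in $Q$. A dummy is a copy of a row with a new constant in that position. It belongs to no answer. We say that a vertex is \emph{on} in a repair if its key-group, in $R$ or in $S$, does not choose a dummy.

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}(3)]
Take a valid pair with no chooser, and add one dummy to every key-group of $R$ and of $S$. Repairs correspond one-to-one to their sets of on vertices, and a repair falsifies $Q$ exactly when this set is independent. The empty set is independent, so $Q$ is not certain and the frugal repairs are the falsifying ones. Their number is the number of independent sets of $\Gamma$. Isolated vertices of an input graph can be removed first, each accounting for a factor of $2$.
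\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}(2)]
For some constant $\eta>0$, it is NP-hard to approximate the independence number $\alpha$ of a cubic graph within a factor $1+\eta$~\cite{AK}. Let $G$ be a cubic graph with $\nu$ vertices. Take a valid pair with $j\ge1$ choosers, and put
\[
q=2^j,\qquad \gamma=\frac{q(q-2)}{(q-1)^2}<1.
\]
Let $b$ be a large integer constant, and choose an integer constant $a\ge1$ with $\gamma^a\le1/b$.

The right vertices of $\Gamma$ are the vertices of $G$. Its left vertices are $a$ copies of each edge of $G$, each adjacent to the two endpoints. In each key-group of $S$, use $bq^{3a}$ copies of the original row and $(q-1)^{3a}$ dummies. The instance has $n=O(\nu)$ rows. It is not certain, since all key-groups of $S$ can choose dummies.

Fix the set $A$ of right vertices that are on. A left vertex $e$ produces an answer exactly when all choosers pick the same endpoint of $e$ and this endpoint is in $A$. So $q-|e\cap A|$ of its $q$ combinations of choices produce none. Let $\ell(A)$ be the number of edges of $G$ inside $A$. Since $G$ is cubic,
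\[
\prod_{e\in E(G)}\bigl(q-|e\cap A|\bigr)=q^{3\nu/2}\Bigl(\frac{q-1}{q}\Bigr)^{3|A|}\gamma^{\ell(A)},
\]
with $0^0=1$. Raise this to the power $a$, and multiply by the number $(bq^{3a})^{|A|}(q-1)^{3a(\nu-|A|)}$ of choices in $S$. Summing over $A$, the number of frugal repairs is
\[
q^{3a\nu/2}(q-1)^{3a\nu}\cdot\Sigma,\qquad\text{where}\quad\Sigma=\sum_A b^{|A|}\gamma^{a\ell(A)}.
\]
Deleting one endpoint of each edge inside $A$ shows that $|A|-\ell(A)\le\alpha$. Hence $b^\alpha\le\Sigma\le2^\nu b^\alpha$. An approximation of $\Sigma$ within a factor $2^\nu$ thus determines $\alpha$ up to an additive error $2\nu/\log_2b$. This is at most $8\alpha/\log_2b$, since $\alpha\ge\nu/4$. For large enough $b$, such an approximation is NP-hard to compute. As $n=O(\nu)$, the claim follows.
\end{proof}

On instances that are not certain, an almost uniform sampler yields an FPRAS by fixing key-groups one at a time~\cite{JVV}. So a sampler for a query with a fork would imply $\mathrm{NP}=\mathrm{RP}$, and a sampler for a query with a bridge would give an FPRAS for \BIS.

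\section{Related Work}\label{sec:related}

Frugal repairs and their or-set representation are due to Koutris and Suciu~\cite{KS}. Our Lemmas~\ref{lem:single} and~\ref{lem:ring} extend their analysis of cycle queries to extremal systems. Related minimal repairs appear in~\cite{KW}, in the fixpoint algorithm of Figueira, Padmanabha, Segoufin and Sirangelo~\cite{FPSS}, which also exploits atoms that determine one another, and in the work of Amezian El Khalfioui and Wijsen on aggregation~\cite{AW}. These papers use minimal repairs as a proof device. We know of no earlier work on counting or sampling them.

Maslowski and Wijsen~\cite{MW} classified the exact counting of satisfying repairs for self-join-free queries, and Calautti, Livshits, Pieris and Schneider~\cite{CLPS} extended this to functional dependencies. The approximation schemes in~\cite{DS,CCP,CLPS} also concern satisfying repairs. The elimination of passive atoms, and the use of independence in Section~\ref{sec:algorithm}, follow the safe evaluation rules of~\cite{DS,MW}. The new step is the treatment of a core whose keys determine one another.

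Partial rejection sampling is the Moser--Tardos algorithm~\cite{MT}. Guo, Jerrum and Liu~\cite{GJL} showed that it is exact on extremal instances. Its running time is polynomial when Shearer's condition holds with inverse polynomial slack~\cite{KSz}, and for particular problems such as spanning trees~\cite{Wil}, sink-free orientations~\cite{CPP} and network reliability~\cite{GJ19}. Some of these have unbounded width and are not covered by Theorem~\ref{th:extremal}. The closest such result is for bicircular matroids~\cite{GJ21}, where each vertex of an undirected graph chooses an incident edge and cycles of length two are always popped. Skipping the steps of a random process that visit nothing new is an idea used by Kelner and M\k{a}dry~\cite{KM} for spanning trees; Lemma~\ref{lem:skip} is in the same spirit.

Other general algorithms need a quantitative hypothesis. Harvey, Srivastava and Vondr\'ak~\cite{HSV} approximate $Z(F)$ inside Shearer's region, with an exponent that depends on the slack and the degree. The recent counting and sampling local lemmas~\cite{LWYZZ,Ach,JMP} apply beyond extremal instances, under conditions that in the symmetric case bound $p\Delta^2$ by a small constant, where $p$ bounds the probabilities of the bad events and $\Delta$ their degrees. Theorem~\ref{th:extremal} assumes no slack and no upper bound on either quantity.

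\section{Conclusion}\label{sec:conclusion}

We have shown that the frugal repairs of a strongly connected query can be sampled exactly, and that over tables with duplicates the nested queries are the only self-join-free queries whose frugal repairs have an FPRAS, unless \BIS{} has one. Three questions remain open. Our exponents are large, and we have not tried to reduce them. We do not know whether the dependence on $1/\beta$ in Theorem~\ref{th:extremal} can be replaced by a dependence on $\log(1/\beta)$, which would cover row weights written in binary. Finally, our reduction for forks uses duplicate rows, so the duplicate-free case is not classified for queries that have a fork and no bridge.

\end{document}
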